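# The price of dependent censoring in sufficient dimension reduction for survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction for survival data usually assumes that the lifetime and the censoring time are conditionally independent. We study linear and nonlinear reductions when the two times are instead joined by an unknown smooth copula that has a positive density and does not vary with the covariates. No low-dimensional model for the censoring time is needed. Let $q$ be the dimension of the central subspace of the lifetime and $m$ that of the observed data. Under a persistence condition, satisfied by all analytic censoring laws, the reduction of smallest dimension is identified whenever $m>2q$. This can fail whenever $m\le 2q$.

We then determine the statistical cost of dependence. Suppose that the censoring law and the covariate density have Hölder smoothness $s>1$ in $p$ covariates, that the link and the copula are sufficiently smooth, and that the model is uniformly nondegenerate. The minimax rate for a linear central subspace of known dimension is then $n^{-\min\{1/2,\;4s/(4s+p)\}}$. For nonlinear reductions, a reproducing kernel estimator approaches this optimal exponent as the predictors, the link and the copula become smoother. The lower bound holds even for a known Clayton copula, whereas independent censoring permits root-$n$ estimation of the linear subspace for every $s>1$.

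## 1 Introduction

Regression with many covariates becomes manageable when the response depends on them through a few predictors. Sufficient dimension reduction (SDR) seeks these predictors without specifying the link. Sliced inverse regression [15] and its successors estimate the central subspace [4] of a linear reduction. Kernel methods [13, 24] allow nonlinear predictors $u_1(X),\dots,u_q(X)$ in a reproducing kernel Hilbert space (RKHS).

In survival analysis the lifetime $T$ is censored by a time $C$. Li, Wang and Chen [16] introduced double slicing, which first finds a joint reduction for $(T,C)$ and then corrects the censoring bias by smoothing. Cui, Xu and Wu [5] carried this idea to an RKHS. They gave separate nonlinear index models for $T$ and $C$, and obtained a rate $n^{-\kappa/2}$ with $\kappa<1/4$. Methods based on the hazard [21, 25] need no index model for $C$. All these methods assume that $T$ and $C$ are independent given $X$.

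That assumption is doubtful when frail patients tend to leave a study early. It cannot be checked without further structure [23], and different copulas give different survival functions for the same data [26]. Identification has been obtained from:

- proportional hazards or accelerated failure time structure [1, 10, 14];
- parametric margins and copulas [6];
- known exclusion restrictions [11].

Two recent papers are closest to ours. Shih, Lo and Wilke [20] identify ratios of covariate effects without knowing the link or the copula, for covariates known not to affect the competing risk. Tedesco [22] identifies an Archimedean copula from one covariate known to affect only the censoring. In SDR, however, the excluded directions are exactly what is unknown.

In this paper we start from the two index models of [5] and allow their errors to be dependent. The joint central subspace, an intermediate object in double slicing, turns out to govern identification. Under Conditions 1 and 2 below, two models for the same data either have the same survival subspace, or have survival subspaces that together fill the joint subspace. This gives the sharp threshold $m>2q$ (Theorems 1 and 2). Censoring that involves many directions, which is an obstacle for double slicing, therefore helps identification.

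Our main results, Theorems 3 and 4, concern estimation. Under the smoothness and nondegeneracy assumptions (A1)–(A4), and with a sufficiently smooth link and copula, a linear reduction can be estimated at the root-$n$ rate if and only if $s\ge p/4$. Below this level the minimax rate is $n^{-4s/(4s+p)}$. The same exponent is nearly attained for smooth nonlinear reductions. Thus dependence creates a curse of dimensionality that independent censoring does not, while ignorance of the copula costs nothing further in the worst-case rate.

Several ideas are borrowed. We use the probability of remaining at risk in the way that sample selection models use the propensity score [2, 7]. Escanciano, Jacho-Chávez and Lewbel [9] showed that nonlinearity of such a score can replace an exclusion restriction for a linear single index. Our dimension count resembles the uniqueness argument for sparse representations [8]. The exponent $4s/(4s+p)$, the higher-order bias correction and the use of random perturbations in lower bounds come from the theory of integral functionals [3, 12, 18, 19].

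Section 2 presents the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $\nabla$ is the gradient in $x$ and a dot is the derivative in $t$. For vectors, $|a\wedge b|=|a|\operatorname{dist}(b,\mathbb Ra)$ is the area of the parallelogram they span. For matrices, $\|\cdot\|$ is the operator norm. The $C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. The symbol $\lesssim$ hides a constant that depends only on the parameters defining the model class and on the smoothing kernel. The dimension $p$ is fixed, and bounds involving $n$ are for large $n$.

## 2 Sufficient dimension reduction under dependent censoring

### 2.1 The model setup

Let $X$ have a positive density $f$ on a bounded open convex set $\mathcal X\subset\mathbb R^p$. We observe $n$ independent copies of $(\widetilde T,\Delta,X)$, where $\widetilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Consider

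$$T=g_T(u_1(X),\dots,u_q(X),\varepsilon_1),\qquad C=g_C(X,\varepsilon_2),$$

where the links increase in the errors and $(\varepsilon_1,\varepsilon_2)$ is independent of $X$. The errors may depend on each other. In terms of the conditional survival functions $S$ of $T$ and $G$ of $C$,

$$\Pr(T>t,\ C>t'\mid X=x)=K\{S(t,x),G(t',x)\} \tag{1}$$

for a copula $K$. We call $(S,G,K)$ a *model*. Conditional independence is the case $K(y_1,y_2)=y_1y_2$. Subscripts on $K$ denote partial derivatives.

**Condition 1.** $K$ is twice continuously differentiable on $(0,1)^2$ with $K_{12}>0$. On $(0,\infty)\times\mathcal X$, $S$ is twice and $G$ once continuously differentiable. Both decrease from 1 to 0 in $t$, with $\dot S<0$ and $\dot G<0$. Also $\nabla S(t,x)\to0$ as $t\downarrow0$.

Let $\mathcal U$ be either a single point of $\mathcal X$ or all of $\mathcal X$. Define

$$\mathcal B_T(\mathcal U)=\operatorname{span}\{\nabla S(t,x):t>0,\ x\in\mathcal U\},$$

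define $\mathcal B_C(\mathcal U)$ from $G$ in the same way, and put $\mathcal B_J=\mathcal B_T+\mathcal B_C$. Write $q=\dim\mathcal B_T$ and $m=\dim\mathcal B_J$.

For $\mathcal U=\mathcal X$ these are the usual linear central subspaces. For $\mathcal U=\{x\}$ they describe nonlinear reductions: $\mathcal B_T(x)$ is spanned by $\nabla u_1(x),\dots,\nabla u_q(x)$ when no predictor is locally redundant. Unlike the $u_j$ themselves, $\mathcal B_T(x)$ is unchanged when a transformation is absorbed into the link. Let $P_T(x)$ be the orthogonal projection onto $\mathcal B_T(x)$.

### 2.2 A control variable for the censoring bias

The conditional law of the observations is described by

$$Z(t,x)=\Pr(\widetilde T>t\mid X=x),\qquad Q(t,x)=\frac{\partial}{\partial t}\Pr(\widetilde T\le t,\ \Delta=1\mid X=x).$$

Two models are *equivalent* if they have the same $(Z,Q)$.

For $0<z<y<1$, let $\Gamma(y,z)=K_1(y,y')$, where $y'$ solves $K(y,y')=z$. Put

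$$\Psi(t,x,z)=-\dot S(t,x)\,\Gamma\{S(t,x),z\}.$$

Lemma 1 below shows that

$$Q(t,x)=\Psi\{t,x,Z(t,x)\}. \tag{2}$$

The function $\Psi$ involves $x$ only through the law of the lifetime. Once we adjust for the observable scalar $Z$, the remaining effect of $x$ on $Q$ therefore passes through the sufficient predictors. We write

$$\alpha=\nabla_x\Psi\big|_{z=Z},\qquad \beta=\partial_z\Psi\big|_{z=Z},\qquad A=-\nabla S/\dot S.$$

The vector $A(t,x)$ is the gradient of the conditional quantile of $T$ that passes through $(t,x)$. The ratio $\beta Z/Q=KK_{12}/(K_1K_2)$ is the cross ratio of Oakes [17], which equals one under independence.

### 2.3 Estimating the central subspace

For estimation, let $q\ge1$ be known and let $p\ge2q+1$. Fix a compact interval $\mathcal I\subset(0,\infty)$ and a closed cube $\mathcal X_0\subset\mathcal X$, both with nonempty interior. Put $\mathcal D=\mathcal I\times\mathcal X_0$. Unmarked integrals and the norm $\|\cdot\|_2$ are over $\mathcal D$.

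Fix an integer $k$ and a constant $M\ge1$. Let $\mathcal F$ consist of the pairs $(u,\Phi)$ such that:

- $u:\mathcal X\to\mathbb R^q$ and $\Phi:\mathbb R^{q+2}\to\mathbb R$ have $C^k$ norms at most $M$;
- the Jacobian of $u$ has rank $q$ on $\mathcal X_0$.

Let $\mathcal F_{\rm lin}$ be the subclass in which $u$ is linear. Denote by $P_u(x)$ the projection onto the span of the $\nabla u_j(x)$. Our loss is

$$d(u)=\max_{x\in\mathcal X_0}\|P_u(x)-P_T(x)\|.$$

By (2), we seek a pair whose residual $r(t,x)=Q(t,x)-\Phi\{t,u(x),Z(t,x)\}$ vanishes. Put

$$\mu=(f,\ fZ)^\top,\qquad F(t,x,v)=v_1\,\Phi\{t,u(x),v_2/v_1\}.$$

For a bounded function $\psi$ that is zero outside $\mathcal D$,

$$\int\psi fr=E\{\Delta\psi(\widetilde T,X)\}-\int\psi(t,x)\,F\{t,x,\mu(t,x)\}. \tag{3}$$

We take test functions from the Sobolev space $\mathcal H$ of order $p$ on $\mathcal D$. Since $p>(p+1)/2$, it is an RKHS with a bounded kernel $\mathscr R$. An orthonormal basis $\{w_l\}$ of $\mathcal H$ therefore satisfies

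$$\sum_l\|w_l\|_2^2=\int\mathscr R(y,y)\,dy<\infty. \tag{4}$$

Residuals are measured in the dual norm

$$\|v\|_-^2=\sup_{\|\psi\|_{\mathcal H}\le1}\Big(\int\psi v\Big)^2=\sum_l\Big(\int w_lv\Big)^2 .$$

Under independent censoring, $\Psi$ is proportional to $z$, so the last term of (3) is linear in $\mu$. Under dependence it is in general nonlinear. This is the source of the slower rate.

## 3 Implementation of the method

Split the sample into parts $0,1,2,3$, each of size $n_0=\lfloor n/4\rfloor$. For part $i$ and time $t$, let $\nu_t^{(i)}$ be the vector measure that puts mass $n_0^{-1}(1,I(\widetilde T_j>t))^\top$ at each $X_j$ of that part. Its mean is $\mu(t,x)\,dx$.

Let $L$ be a smooth, compactly supported kernel on $\mathbb R^p$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Here $s$ is the smoothness in (A1) below. Write $L_h=h^{-p}L(\cdot/h)$, $\mu_h=L_h*\mu$ and $\widehat\mu_h^{(i)}=L_h*\nu_t^{(i)}$. No smoothing in time is needed. The bandwidths are

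$$h_0=n^{-1/(2s+p)},\qquad h_1=n^{-1/p},\qquad h_3=\min\{h_1,\ n^{-2/(4s+p)}\},\qquad h_2=(h_1h_3)^{1/2}.$$

**Step 1 (pilot estimates).** Let $\widetilde\mu$ be the pointwise projection of $\widehat\mu_{h_0}^{(0)}$ onto the convex set

$$\mathcal C=\{v:\ 1/M\le v_1\le M,\ \ 0\le v_2\le v_1\}.$$

Estimate

$$\zeta=\nabla Z/f=\{f\nabla(fZ)-fZ\nabla f\}/f^3$$

by substituting $\widetilde\mu$ for $\mu$ and $\nabla\widehat\mu_{h_0}^{(0)}$ for $\nabla\mu$. Truncate the coordinates at $\pm M^2$ and call them $\widehat\zeta_1,\dots,\widehat\zeta_p$. Put $\widehat\zeta_0=1$.

**Step 2 (bias correction).** Set $a=\mu_{h_1}-\widetilde\mu$, $b=\mu-\mu_{h_1}$, and $b_j=\mu_{h_j}-\mu_{h_1}$ for $j=2,3$. With $F$ and its $v$-derivatives evaluated at $\widetilde\mu$, define

$$\begin{aligned}\Pi={}&F+F'[a+b]+\tfrac12F''[a+b_3,\ a+2b-b_3]+\tfrac16F'''[a,\ a,\ a+3b]\\&+\tfrac12F'''[a,\ b_3,\ 2b-b_3]+\tfrac16F'''[b_2,\ b_2,\ 3b-2b_2].\end{aligned} \tag{5}$$

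In the $i$th argument of each multilinear form, replace $\mu_h$ by $\widehat\mu_h^{(i)}$ and $\mu\,dx$ by $\nu_t^{(i)}$. The unsmoothed $\mu$ occurs only in last arguments, so the result $\widehat\Pi$ is a well-defined signed measure on $\mathcal D$. Estimate (3) by

$$\widehat\Theta(\psi)=\frac1{n_0}\sum_{j\in\text{part }1}\Delta_j\psi(\widetilde T_j,X_j)-\int\psi\,d\widehat\Pi.$$

**Step 3 (minimum distance).** Let $(\widehat u,\widehat\Phi)$ minimize

$$\widehat{\mathcal L}(u,\Phi)=\Big\{\sum_{i=0}^p\sum_l\widehat\Theta(w_l\widehat\zeta_i)^2\Big\}^{1/2}$$

to within $1/n$. The minimum is over $\mathcal F$, or over $\mathcal F_{\rm lin}$ for a linear reduction. Choosing from a countable dense subset makes the estimator measurable.

The sum over $l$ can be written as a double integral of $\mathscr R$. The population version of the criterion is

$$\mathcal L=\Big\{\sum_{i=0}^p\|fr\widehat\zeta_i\|_-^2\Big\}^{1/2}.$$

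## 4 Theoretical results

### 4.1 Identification

The first two lemmas justify (2) and show that adjusting for $Z$ loses no direction.

**Lemma 1.** *Under Condition 1, (2) holds. Moreover $\nabla Q=\alpha+\beta\nabla Z$, where $\alpha(t,x)\in\mathcal B_T(x)$ and $\beta$ is positive and continuous.*

**Lemma 2.** *Under Condition 1, for each $x$,*

$$Q(t)A(t)=-\lim_{t_0\downarrow0}\int_{t_0}^t\exp\Big\{\int_{t'}^t\frac{\beta\dot Z}{Q}\Big\}\,\alpha(t')\,dt'. \tag{6}$$

*Consequently, as $(t,x)$ ranges over $(0,\infty)\times\mathcal U$, the vectors $\alpha$ span $\mathcal B_T(\mathcal U)$, and the vectors $\nabla Z$ and $\nabla Q$ span $\mathcal B_J(\mathcal U)$. In particular, equivalent models have the same $\mathcal B_J$.*

Both lemmas are proved in Appendix A. The next condition says that no censoring direction disappears completely on an open set.

**Condition 2 (persistence on $\mathcal U$).** For every nonempty relatively open set $O\subset(0,\infty)\times\mathcal U$,

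$$\mathcal B_T(\mathcal U)+\operatorname{span}\{\nabla G(t,x):(t,x)\in O\}=\mathcal B_J(\mathcal U).$$

It holds whenever $\nabla G$ is real analytic. For a single point, analyticity in $t$ is enough.

**Theorem 1.** *Let $(S,G,K)$ and $(S^*,G^*,K^*)$ be equivalent models satisfying Condition 1, and let the first satisfy Condition 2 on $\mathcal U$. Then at least one of the following holds:*

*(i) $\mathcal B_T^*(\mathcal U)=\mathcal B_T(\mathcal U)$, and $\beta^*=\beta$ and $A^*=A$ on $(0,\infty)\times\mathcal U$;*

*(ii) $\mathcal B_T(\mathcal U)+\mathcal B_T^*(\mathcal U)=\mathcal B_J(\mathcal U)$.*

*Hence, if $m>2q$, then (i) holds whenever $\dim\mathcal B_T^*(\mathcal U)\le q$. If (i) holds at every point of $\mathcal X$, then $S^*=\varphi\circ S$ for an increasing bijection $\varphi$ of $(0,1)$, so the two models have the same sufficient reductions.*

The proof is in Appendix B. When $m>2q$, the true subspace is the unique one of smallest dimension that can explain the data. The cross ratio is identified along with it. The survival probabilities themselves are determined only up to the relabelling $\varphi$.

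In what follows, the *Clayton copula* is $K(y_1,y_2)=(y_1^{-1}+y_2^{-1}-1)^{-1}$. It arises from a shared exponential frailty.

**Theorem 2.** *For any subspaces $\mathcal B,\mathcal B^*\subset\mathbb R^p$ there are two equivalent real analytic models satisfying Conditions 1 and 2, the first with the Clayton copula and the second with independent censoring, such that for every $x$,*

$$\mathcal B_T(x)=\mathcal B,\qquad\mathcal B_T^*(x)=\mathcal B^*,\qquad\mathcal B_J(x)=\mathcal B+\mathcal B^*.$$

The proof is in Appendix C. If $1\le q\le m\le\min(2q,p)$, take $\mathcal B$ of dimension $q$, and $\mathcal B^*$ orthogonal to it and of dimension $m-q\le q$. This shows that the threshold in Theorem 1 cannot be lowered for any $q$.

### 4.2 Asymptotic properties

Let $s>1$. Denote by $\mathcal P$ the class of laws satisfying Condition 1 and the following assumptions.

**(A1)** $f\ge1/M$. The functions $f$ and $Z(t,\cdot)$, $t\in\mathcal I$, have $C^s(\mathcal X)$ norms at most $M$. Both $Z$ and $\nabla Z$ are $M$-Lipschitz in $t\in\mathcal I$.

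**(A2)** There is $(u_0,\Phi_0)\in\mathcal F$ such that $P_{u_0}=P_T$ on $\mathcal X_0$, and $\Psi(t,x,z)=\Phi_0\{t,u_0(x),z\}$ in a neighbourhood of the graph of $Z$ over $\mathcal D$.

**(A3)** $\operatorname{dist}\{\nabla Z(t,x),\mathcal B_T(x)\}\ge1/M$ on $\mathcal D$.

**(A4)** For every $x\in\mathcal X_0$, every unit vector $e\in\mathcal B_T(x)$ and every subspace $W\supset\mathcal B_T(x)$ of dimension at most $2q$,

$$\max_{t\in\mathcal I}\ |e^\top\alpha(t,x)|\ \operatorname{dist}\{\nabla Z(t,x),W\}\ge1/M.$$

The class $\mathcal P_{\rm lin}$ is defined in the same way, with two changes. We require $u_0$ to be linear, and we weaken (A4) by taking the maximum over all $(t,x)\in\mathcal D$.

Assumption (A2) holds for some $M$ if $S(t,x)=S_0\{t,u_0(x)\}$ with $u_0\in C^k$, with $S_0$ and $K$ locally of class $C^{k+1}$, and with no redundant predictor. Predictors from a Gaussian or polynomial RKHS belong to $C^k$ for every $k$. Since $Z=K(S,G)$, the number $s$ measures the smoothness of the censoring law and of the design. Assumption (A3) says that, at each point, some direction moves the censoring law but not the lifetime.

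Assumption (A4) is the uniform version of $m>2q$. Given (A2), it holds for some $M$ if Condition 2 holds, $m>2q$, and the vectors $\alpha$ already span $\mathcal B_T$ within the window. Indeed, $e^\top\alpha$ is then nonzero on an open set, and on that set $\nabla Z=K_1\nabla S+K_2\nabla G$ cannot stay in $W$. Compactness in $(x,e,W)$ gives a uniform bound. For analytic models the spanning requirement follows from Lemma 2.

Put

$$\rho_n=n^{-\min\{1/2,\ 4s/(4s+p)\}},\qquad\gamma=\min(s-1,1),\qquad\eta=\frac{4p}{k\gamma},$$

and assume from now on that $k\ge p+5$. The upper bound rests on one stochastic lemma and one deterministic lemma.

**Lemma 3.** *Under (A1), $E\sup_{\mathcal F}|\widehat{\mathcal L}-\mathcal L|^2\lesssim\rho_n^2$. On the subclass in which $\Phi$ is proportional to $z$ for $z\in[0,1]$, the bound holds with $1/n$ in place of $\rho_n^2$.*

**Lemma 4.** *Take a law in $\mathcal P$ and a pair in $\mathcal F$, or a law in $\mathcal P_{\rm lin}$ and a pair in $\mathcal F_{\rm lin}$. Put $N=\max_{\mathcal D}(|r|+|\nabla r|)$. Then*

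$$d(u)\lesssim N\lesssim\|fr\|_-^{1/(1+\eta)}. \tag{7}$$

*In the linear case, also*

$$d(u)\lesssim\sum_{i=1}^p\|fr\zeta_i\|_-. \tag{8}$$

The proofs are in Appendices D and E. The residual has only $s$ derivatives, yet the exponent in (7) tends to one as $k$ grows. Inequality (8) removes the remaining loss due to the unknown link and copula.

**Theorem 3.** *Let $s>1$, $p\ge2q+1$ and $k\ge p+5$.*

*(a) The estimator over $\mathcal F$ satisfies $\sup_{\mathcal P}E\,d(\widehat u)\lesssim\rho_n^{1/(1+\eta)}$.*

*(b) If $k$ is so large that $\eta\le2(s-1)/(2s+p)$, the estimator over $\mathcal F_{\rm lin}$ satisfies $\sup_{\mathcal P_{\rm lin}}E\,d(\widehat u)\lesssim\rho_n$.*

*(c) Suppose that censoring is known to be independent, and that $\Phi_0$ and all candidates $\Phi$ are taken proportional to $z$ on $[0,1]$. Then (a) and (b) hold with $n^{-1/2}$ in place of $\rho_n$.*

**Theorem 4.** *Let $s>1$ and $p\ge2q+1$, and let $M$ be sufficiently large. Then*

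$$\inf_{\widehat P}\ \sup_{\mathcal P\cap\mathcal P_{\rm lin}}E\sup_{x\in\mathcal X_0}\|\widehat P(x)-P_T(x)\|\gtrsim\rho_n,$$

*where the infimum is over all estimators. The bound remains true if $X$ is known to be uniform and $K$ is known to be the Clayton copula.*

The proofs are in Appendices F and G. Under the hypotheses of Theorems 3(b) and 4, $\rho_n$ is the minimax rate for linear reductions, with no logarithmic factor. For nonlinear reductions the upper and lower exponents differ by the factor $1+\eta=1+O(1/k)$. Theorem 3(c) is included for comparison within one class; root-$n$ estimation of linear reductions under independent censoring is known under other conditions [21, 25].

## 5 Examples

**Model 1 (linear).** Let $p\ge3$ and $b\ne0$, and take

$$S=\exp(-te^{b^\top x}),\qquad G=\exp(-te^{|x|^2}).$$

For $\mathcal U=\mathcal X$ we have $q=1$ and $m=p$. Whatever the copula in Condition 1, the direction of $b$ is identified among all linear single-index models. Every covariate may affect both times.

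**Model 2 (nonlinear).** Let $p\ge3$ and $\mathcal X\subset\{x_3>0\}$, and take

$$S=\exp(-t|x|^2),\qquad G=\exp(-te^{x_1}-t^2e^{x_2}).$$

At each point, $\mathcal B_T(x)=\mathbb Rx$ and $m=3$. The reduction $|x|^2$ is therefore identified among all smooth scalar reductions. If $X$ is uniform and $K$ is analytic, then (A1)–(A4) hold for every $s$ and $k$ with a suitable $M$. This covers the Gaussian, Frank and Clayton copulas.

These examples also show what goes wrong when dependence is ignored. A method that assumes independence treats $Q/Z$ as the hazard of $T$, and

$$Z\,\nabla(Q/Z)=\alpha+(\beta-Q/Z)\nabla Z.$$

Suppose that the cross ratio differs from one somewhere on $(0,\infty)\times\mathcal U$. By Condition 2, these gradients and $\mathcal B_T$ then together span $\mathcal B_J$. In Model 1, the target of such a method has dimension at least $p-1$ rather than one.

## 6 Conclusion

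Within model (1), and under persistence, a low-dimensional lifetime can replace the assumption of independent censoring once $m>2q$. The cost is statistical. With a smooth link and copula, root-$n$ estimation over our nondegenerate linear class requires exactly $p/4$ derivatives of the censoring law.

The results have limits. The copula may not vary with the covariates. The estimator uses $q$, $s$, $k$ and $M$, and it solves a nonconvex problem for which we claim no efficient algorithm. We have not treated $s\le1$, nor closed the factor $1+\eta$ for nonlinear predictors of finite smoothness.

## 7 Appendix

### A. Proofs of Lemmas 1 and 2

The partial derivatives of a copula lie in $[0,1]$. Since $K_{12}>0$, both $K_1$ and $K_2$ lie in $(0,1)$ on the open square. Hence $K(y,\cdot)$ is an increasing bijection from $(0,1)$ to $(0,y)$. By the implicit function theorem, $\Gamma$ is continuously differentiable, with $0<\Gamma<1$ and $\Gamma_z=K_{12}/K_2>0$.

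From (1), $Z=K(S,G)$ and $Q=-\dot SK_1(S,G)$, which gives (2). The chain rule gives $\nabla Q=\alpha+\beta\nabla Z$, with

$$\alpha=-\Gamma\,\nabla\dot S-\dot S\,\Gamma_y\nabla S,\qquad\beta=-\dot S\,\Gamma_z>0.$$

Both $\nabla S$ and its time derivative lie in $\mathcal B_T(x)$. This proves Lemma 1.

Now fix $x$ and put $V=QA=\Gamma(S,Z)\nabla S$. Since $\Gamma_z/\Gamma=\beta/Q$,

$$\dot V=-\alpha+\Gamma_z\dot Z\,\nabla S=-\alpha+(\beta\dot Z/Q)V.$$

Solve this linear equation starting from $t_0$. Because $\beta\dot Z/Q<0$, the contribution of the initial value has norm at most $|V(t_0)|\le|\nabla S(t_0,x)|$. This tends to zero, which proves (6).

By (6), $\nabla S$ lies in the span of the vectors $\alpha$, so that span is $\mathcal B_T$. The identities

$$\nabla Q=\alpha+\beta\nabla Z,\qquad\nabla Z=K_1\nabla S+K_2\nabla G \tag{A.1}$$

show that $\nabla Z$ and $\nabla Q$ lie in $\mathcal B_J$. They also show that the span of these two gradients contains every $\alpha$, hence $\mathcal B_T$, and hence every $\nabla G$. $\square$

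### B. Proof of Theorem 1

Applying Lemma 1 to both models gives

$$\alpha-\alpha^*=(\beta^*-\beta)\nabla Z.$$

Suppose that $\beta^*=\beta$ on $(0,\infty)\times\mathcal U$. Then $\alpha^*=\alpha$ there, and Lemma 2 gives (i).

Otherwise $\beta^*\neq\beta$ on a nonempty relatively open set $O$. On $O$ we have $\nabla Z\in\mathcal B_T+\mathcal B_T^*$, and by (A.1) the same is true of $\nabla G$. Condition 2 gives $\mathcal B_J\subset\mathcal B_T+\mathcal B_T^*$. The reverse inclusion holds because $\mathcal B_J^*=\mathcal B_J$. This is (ii), which forces $\dim\mathcal B_T^*\ge m-q$.

Finally, suppose that $A^*=A$ everywhere. For $y\in(0,1)$, let $t_y(x)$ solve $S(t_y(x),x)=y$. Then $\nabla t_y=A(t_y,x)$, so

$$\nabla\{S^*(t_y(x),x)\}=\dot S^*(A-A^*)=0.$$

Since $\mathcal X$ is connected, $S^*(t_y(x),x)$ is a function $\varphi(y)$ of $y$ alone. It is an increasing bijection by Condition 1. $\square$

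### C. Proof of Theorem 2

The following construction is also used in Appendix G.

**Proposition C.1.** *Let $\vartheta\in\{0,1\}$. Let $\kappa$ and $Z$ be positive smooth functions on $[0,\infty)\times\mathcal X$ with $Z(0,\cdot)=1$, and put $Q=\kappa Z^{1+\vartheta}$. Suppose that the two hazards $Q/Z$ and $(-\dot Z-Q)/Z$ are at least $1/2$. Then $(Z,Q)$ arises from a model satisfying Condition 1, with independent censoring if $\vartheta=0$ and with the Clayton copula if $\vartheta=1$. In this model,*

$$\Psi=\kappa z^{1+\vartheta},\qquad\mathcal B_T(x)=\operatorname{span}\{\nabla\kappa(t,x):t>0\}.$$

*The model is analytic if $\kappa$ and $Z$ are.*

*Proof.* Let $H(t,x)=\int_0^t\kappa(t',x)\,dt'$.

For $\vartheta=0$, take $S=e^{-H}$ and $G=Z/S$. Their hazards are the two stated ones.

For $\vartheta=1$, take $1/S=1+H$ and $1/G=1/Z-H$. The time derivatives of these reciprocals are $Q/Z^2$ and $(-\dot Z-Q)/Z^2$, both at least $1/2$.

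In either case $S$ and $G$ decrease from 1 to 0, and $K(S,G)=Z$. The function $\Gamma(y,z)$ equals $z/y$ in the first case and $z^2/y^2$ in the second, which gives the formula for $\Psi$. Finally, $\nabla S$ is a nonzero multiple of $\nabla H$, and it tends to zero as $t\downarrow0$. $\square$

To prove the theorem, let $\tau=1-e^{-t}$. Choose bases $\{v_j\}$ of $\mathcal B$ and $\{v_j^*\}$ of $\mathcal B^*$, and put $v(t)=\sum_{j\ge1}\tau^jv_j$ and $v^*(t)=\sum_{j\ge1}\tau^jv_j^*$. Define

$$\kappa=\exp\{2t+\epsilon\, v(t)^\top x\},\qquad\kappa^*=\exp\{\epsilon\, v^*(t)^\top x\},\qquad Z=\kappa^*/\kappa.$$

Then $\kappa Z^2=\kappa^*Z$; call this function $Q$. As $\epsilon\to0$, both hazards tend to 1 uniformly. For small $\epsilon>0$, Proposition C.1 applies to $\kappa$ with $\vartheta=1$ and to $\kappa^*$ with $\vartheta=0$. It gives equivalent analytic models with survival subspaces $\mathcal B$ and $\mathcal B^*$. Since $\nabla Z$ and $\nabla Q$ lie in $\mathcal B+\mathcal B^*$, Lemma 2 gives $\mathcal B_J=\mathcal B+\mathcal B^*$. $\square$

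### D. Proof of Lemma 3

Step 2 of Section 3 can be applied with any smooth function $\phi(t,x,z)$ in place of $\Phi\{t,u(x),z\}$, and it is linear in $\phi$. Let $\|\phi\|_{(4)}$ be the largest absolute value of $\partial_z^j\phi$, $0\le j\le4$, on $\mathcal D\times[0,1]$. The $v$-derivatives of $F$ up to order four are $\lesssim\|\phi\|_{(4)}$ on $\mathcal C$.

Let $\psi$ depend only on part 0, and suppose that $|\psi|\le w$ for a nonrandom $w$. We first show that

$$E\Big|\int\psi\,d\widehat\Pi-\int\psi F(\mu)\Big|^2\lesssim\rho_n^2\,\|w\|_2^2\,\|\phi\|_{(4)}^2. \tag{D.1}$$

We may assume $\|\phi\|_{(4)}=1$.

*Bias.* The parts are independent, so $\int\psi\,d\widehat\Pi$ has mean $\int\psi\Pi$ given part 0. We have $\mu-\widetilde\mu=a+b$. Expanding (5) shows that the cubic Taylor polynomial of $F$ about $\widetilde\mu$, evaluated at $\mu$, exceeds $\Pi$ by

$$\tfrac12F''[b-b_3,\,b-b_3]+\tfrac12F'''[a,\,b-b_3,\,b-b_3]+\tfrac16F'''[b-b_2,\,b-b_2,\,b+2b_2].$$

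By (A1), $|\mu-\mu_h|\lesssim h^s$ on $\mathcal D$. Also $a$ is bounded, and $\mu$ and $\widetilde\mu$ lie in the convex set $\mathcal C$. Hence

$$|\Pi-F(\mu)|\lesssim|\mu-\widetilde\mu|^4+h_3^{2s}+h_2^{2s}h_1^s.$$

Since $h_1^2\le h_3$, we have $h_2^{2s}h_1^s=h_3^sh_1^{2s}\le h_3^{2s}\le\rho_n$. Projection onto $\mathcal C$ does not increase the distance to $\mu$, so Rosenthal's inequality gives

$$E|\mu-\widetilde\mu|^8\lesssim h_0^{8s}+(nh_0^p)^{-4}\lesssim n^{-8s/(2s+p)}\le\rho_n^2.$$

By Cauchy–Schwarz, the conditional bias has second moment $\lesssim\rho_n^2\|w\|_2^2$.

*Variance.* Condition on part 0. In coordinates, $\int\psi\,d\widehat\Pi$ is a constant plus a bounded number of terms

$$U=\int\psi\,g\,\xi_1\cdots\xi_J,\qquad J\le3.$$

Here $g$ is bounded, $\xi_i$ depends only on part $i$, and $E\xi_i$ is a bounded function. For a fixed function $v$ supported in $\mathcal D$, the integral $\int v\xi_i$ is a constant plus a sample mean. Young's convolution inequality and the boundedness of $f$ give

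$$\operatorname{Var}\int v\xi_i\lesssim\|v\|_2^2/n,$$

whether or not $\xi_i$ is smoothed. For $i<J$ the factor $\xi_i$ is smoothed. If $h$ is its smallest bandwidth, then $nh^p\le1$ and $E\xi_i(t,x)^2\lesssim(nh^p)^{-1}$.

Reveal the parts in the order $1,2,3$ and add the conditional variances. This gives

$$\operatorname{Var}U\lesssim\frac{\|w\|_2^2}{n}\sum_{i=1}^J\ \prod_{j<i}\ \sup_{\mathcal D}E\xi_j^2.$$

In (5), the factors preceding the last one have smallest bandwidths $(h_3)$, $(h_1,h_1)$, $(h_1,h_3)$ or $(h_2,h_2)$. Since $nh_1^p=1$ and $(nh_2^p)^2=nh_3^p$, every product is $\lesssim(nh_3^p)^{-1}$. Finally $n^{-2}h_3^{-p}=\rho_n^2$. This proves (D.1).

*Uniformity.* Multiply $\Phi\{t,u(x),z\}$ by a fixed smooth cutoff that is compactly supported in $\mathbb R\times\mathcal X\times\mathbb R$ and equals one near $\mathcal D\times[0,1]$. Expand the product in a Fourier series $\sum_jc_j\phi_j$, $j\in\mathbb Z^{p+2}$, on a fixed box. Uniformly over $\mathcal F$,

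$$\sum_j|c_j|^2(1+|j|)^{2k}\lesssim1,\qquad\|\phi_j\|_{(4)}\lesssim(1+|j|)^4.$$

Since $2k-8>p+2$, the series converges in $\|\cdot\|_{(4)}$. Let $e_{ilj}$ be the error in (D.1) for $\psi=w_l\widehat\zeta_i$ and $\phi=\phi_j$. By linearity, Cauchy–Schwarz, (D.1) and (4),

$$E\sup_{\mathcal F}\sum_{i,l}\Big|\sum_jc_je_{ilj}\Big|^2\lesssim\sum_{i,l,j}(1+|j|)^{-2k}E|e_{ilj}|^2\lesssim\rho_n^2\sum_j(1+|j|)^{8-2k}\lesssim\rho_n^2.$$

The first term of $\widehat\Theta(\psi)$ does not involve $(u,\Phi)$. It is conditionally unbiased, with variance $\lesssim\|\psi\|_2^2/n$, because $Q\le-\dot Z\le M$ on $\mathcal D$. The triangle inequality in $\ell_2$ now gives the first assertion.

If $\Phi\{t,u(x),z\}=z\lambda(t,x)$, then $F=v_2\lambda$ is linear in $v$. There is no bias, only terms with $J=1$ occur, and (D.1) holds with $1/n$ in place of $\rho_n^2$. Expanding $\lambda$ in a Fourier series gives the second assertion. $\square$

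### E. Proof of Lemma 4

Write $d=d(u)$ and

$$D(t,x,z)=\Phi_0\{t,u_0(x),z\}-\Phi\{t,u(x),z\}.$$

Then $r=D(t,x,Z)$ on $\mathcal D$. The $C^k$ norm of $D$ on $\mathbb R\times\mathcal X\times\mathbb R$ is $\lesssim1$, and $N\lesssim1$.

*Step 1: $d\lesssim N$.* Fix $x$ and put $\bar P=I_p-P_u(x)$. Since $P_u$ and $P_T$ have equal rank, $\|P_u-P_T\|=\|\bar PP_T\|$. Let $e\in\mathcal B_T(x)$ be a leading right singular vector of $\bar PP_T$, and let $W$ be the sum of $\mathcal B_T(x)$ and the range of $P_u(x)$. Since $\alpha\in\mathcal B_T(x)$,

$$|\bar P\alpha|\ge\|P_u-P_T\|\,|e^\top\alpha|,\qquad\operatorname{dist}(\bar P\nabla Z,\ \mathbb R\bar P\alpha)\ge\operatorname{dist}(\nabla Z,W).$$

By Lemma 1, $\bar P\nabla r$ differs from $\bar P\alpha$ by a multiple of $\bar P\nabla Z$. Therefore

$$|\bar P\nabla r\wedge\bar P\nabla Z|=|\bar P\alpha\wedge\bar P\nabla Z|\ge\|P_u-P_T\|\,|e^\top\alpha|\operatorname{dist}(\nabla Z,W). \tag{E.1}$$

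The left side is $\lesssim N$. Maximizing over $t$ and using (A4) gives $d\lesssim N$. In the linear case, $e$ and $W$ do not depend on $x$, and we maximize over $\mathcal D$.

In Steps 2 and 3 we may assume $N>0$.

*Step 2: $D$ is also small off the graph of $Z$.* Fix $y\in\mathcal D$ and a small $\ell>0$. Since $\mathcal D$ is a box, there is $y'$ with $|y'-y|\lesssim\ell$ such that the ball of radius $2\ell$ about $y'$ lies in $\mathcal D$. Let $O\subset\mathbb R^{p+2}$ be the ball with centre $(y',Z(y'))$ and radius $c\ell$. As $Z$ is Lipschitz, we can fix $c\le1$ so that $|z-Z(t,x)|\le\ell/M$ on $O$.

Take $(t,x,z)\in O$. Keeping $t$ fixed, start at $x$ and follow an integral curve of the continuous unit vector field

$$\pm\frac{(I_p-P_T)\nabla Z}{|(I_p-P_T)\nabla Z|}.$$

Such a curve exists by Peano's theorem. By (A3), $Z$ changes along it at speed at least $1/M$. With the appropriate sign, after length at most $\ell$ we reach $x'\in\mathcal X_0$ with $Z(t,x')=z$.

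Along the curve $u_0$ is constant, and $\Phi\{t,u(\cdot),z\}$ changes at speed $\lesssim\|P_u(I_p-P_T)\|\le d$. Since $D(t,x',z)=r(t,x')$, Step 1 gives $|D|\lesssim N$ on $O$.

The Taylor polynomial of $D$ of degree $k-1$ at $(y,Z(y))$ is therefore $\lesssim N+\ell^k$ in absolute value on $O$. Rescale by $\ell$ and use the equivalence of norms on polynomials of fixed degree. It follows that the first and second derivatives of $D$ at $(y,Z(y))$ are $\lesssim\ell^{-2}(N+\ell^k)$. Take $\ell$ to be a small constant times $N^{1/k}$. These derivatives are then $\lesssim N^{1-2/k}$, uniformly in $y$.

Now $\nabla r=\nabla_xD+D_z\nabla Z$, and $\nabla Z$ and $\nabla f$ are $\gamma$-Hölder on $\mathcal D$. Writing $R=fr$, we obtain

$$\|R\|_{C^\gamma(\mathcal D)}+\|\nabla R\|_{C^\gamma(\mathcal D)}\lesssim N^{1-2/k}. \tag{E.2}$$

*Step 3: interpolation.* For $y\in\mathcal D$ and small $\ell$, take $y'$ as above. Let $\chi$ be a fixed smooth probability density, rescaled to have support in the ball of radius $\ell$ about $y'$. Since $p\ge3$,

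$$\|\chi\|_{\mathcal H}+\|\partial_i\chi\|_{\mathcal H}\lesssim\ell^{-3(p+1)/2}\le\ell^{-2p}.$$

Compare $R(y)$ with $\int\chi R$, and $\partial_iR(y)$ with $\int\chi\,\partial_iR=-\int R\,\partial_i\chi$. By (A1) and (E.2),

$$N\lesssim\max_{\mathcal D}(|R|+|\nabla R|)\lesssim\ell^{-2p}\|R\|_-+\ell^\gamma N^{1-2/k}.$$

Take $\ell$ to be a sufficiently small constant times $N^{2/(k\gamma)}$. The last term is then absorbed into the left side, and $N^{1+\eta}\lesssim\|R\|_-$. This proves (7).

*Step 4: the linear case.* Assume $d>0$. By (E.1) and (A4), there is $y\in\mathcal D$ at which $|\bar P\alpha\wedge\bar P\nabla Z|\ge d/M$. Choose an orthonormal basis $e_1,e_2$ of the plane spanned by these two vectors at $y$. Let $\partial_{e_1},\partial_{e_2}$ be the corresponding directional derivatives. Since $P_ue_i=0$, Lemma 1 gives, throughout $\mathcal D$,

$$\omega:=\partial_{e_1}r\,\partial_{e_2}Z-\partial_{e_2}r\,\partial_{e_1}Z=(e_1^\top\alpha)\,\partial_{e_2}Z-(e_2^\top\alpha)\,\partial_{e_1}Z.$$

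Orient the basis so that $\omega(y)\ge d/M$.

We have $e_i^\top\alpha=(P_Te_i)^\top\alpha$ and $|P_Te_i|\le d$. Also $\alpha$ is bounded and Lipschitz, by (A1) and (A2). Hence $\|\omega\|_{C^\gamma(\mathcal D)}\lesssim d$. It follows that $\omega\ge d/(2M)$ on a ball in $\mathcal D$ whose radius is bounded below by a constant.

Let $\chi$ be a smooth probability density compactly supported in this ball, with derivatives up to order $p+1$ bounded by a constant. Integration by parts gives

$$\frac d{2M}\le\int\chi\omega=\int r\,(\partial_{e_2}\chi\,\partial_{e_1}Z-\partial_{e_1}\chi\,\partial_{e_2}Z).$$

For smooth $Z$ the mixed second derivatives cancel, and the identity extends to continuously differentiable $Z$ by mollification. Since $r\nabla Z=fr\zeta$, inequality (8) follows. $\square$

### F. Proof of Theorem 3

Let $\mathcal E$ be $1/n$ plus twice the supremum of $|\widehat{\mathcal L}-\mathcal L|$ over the candidate class. Since $\mathcal L(u_0,\Phi_0)=0$, we have $\mathcal L(\widehat u,\widehat\Phi)\le\mathcal E$. Lemma 3 gives $E\mathcal E^2\lesssim\rho_n^2$.

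Let $r$ and $N$ now refer to $(\widehat u,\widehat\Phi)$. By (7),

$$d(\widehat u)\lesssim N\lesssim\mathcal E^{1/(1+\eta)}.$$

Jensen's inequality proves (a).

For (b), use (8) and $\|v\|_-\le\|v\|_2$ to obtain

$$d(\widehat u)\lesssim\mathcal E+N\sum_{i=1}^p\|\widehat\zeta_i-\zeta_i\|_2.$$

The usual bias and variance bounds for a kernel estimate and its gradient give

$$E\|\widehat\zeta_i-\zeta_i\|_2^2\lesssim h_0^{2s-2}+(nh_0^{p+2})^{-1}\lesssim n^{-2(s-1)/(2s+p)}.$$

Since $n^{-1/2}\le\rho_n\le1$, we have $\rho_n^{1/(1+\eta)}\le\rho_nn^{\eta/2}$. By Cauchy–Schwarz and the assumption on $\eta$,

$$E\,d(\widehat u)\lesssim\rho_n+\rho_n\,n^{\eta/2-(s-1)/(2s+p)}\lesssim\rho_n.$$

Part (c) follows in the same way from the second assertion of Lemma 3. $\square$

### G. Proof of Theorem 4

Under the Clayton copula, $Q$ is quadratic in $Z$. A rapid fluctuation of $Z$ therefore raises the average of $Q$. We choose the variance of the fluctuation so that this increase exactly hides a rotation of the subspace.

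*The reference model.* Let $X$ be uniform and $\tau=1-e^{-t}$. Choose $c_0$ with $x_{q+1}+c_0\ge1$ on $\mathcal X$. For small $\delta\ge0$, put

$$Z_0=\exp\Big\{-2t-\epsilon\sum_{j=1}^{q+1}\tau^jx_{q+j}\Big\},\qquad\kappa_\delta=\exp\Big\{2t+\epsilon\sum_{j=1}^q\tau^{j+1}x_j-\delta\tau^2(x_{q+1}+c_0)\Big\},$$

and let $Q_0=\kappa_0Z_0^2$. Fix $\epsilon>0$ so small that both hazards of $(Z_0,Q_0)$ lie in $[3/4,5/4]$. Proposition C.1 gives a Clayton model. Let $\mathbb P_0$ be the law of one observation under it.

Any Clayton model built from $\kappa_\delta$ has the linear reduction

$$u_\delta(x)=\big(x_1-(\delta/\epsilon)x_{q+1},\ x_2,\dots,x_q\big),$$

and $\|P_{u_\delta}-P_{u_0}\|\gtrsim\delta$. Assumption (A2) holds uniformly in small $\delta$, with the link

$$(t,v,z)\mapsto z^2\exp\Big(2t+\epsilon\sum_{j=1}^q\tau^{j+1}v_j-\delta c_0\tau^2\Big)$$

multiplied by a fixed cutoff.

In the reference model, $\nabla Z_0$ is nonzero and orthogonal to $\mathcal B_T$. At every $x$ and on every time interval, $\alpha$ spans the first $q$ coordinate directions and $\nabla Z_0$ spans the next $q+1$. The compactness argument of Section 4.2 shows that (A3) and the pointwise form of (A4) hold for large $M$.

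*The alternatives.* Take a smooth function $\chi$, supported in $(-1,1)^p$, with $\sum_{j\in\mathbb Z^p}\chi(\cdot-j)^2=1$. Let $h>0$ be small and $\delta=h^{2s}$. Put

$$v=\kappa_0/\kappa_\delta-1=\exp\{\delta\tau^2(x_{q+1}+c_0)\}-1.$$

Then $\sqrt v$ equals $h^s\tau$ times a smooth function of $(\tau,x)$ whose derivatives are bounded uniformly in $h$. For signs $\sigma_j=\pm1$, define

$$\xi_\sigma=\sqrt v\sum_j\sigma_j\chi(x/h-j),\qquad Z_\sigma=Z_0(1+\xi_\sigma),\qquad Q_\sigma=\kappa_\delta Z_\sigma^2.$$

We have $\xi_\sigma(0,\cdot)=0$. Uniformly in $t>0$ and $\sigma$,

$$|\xi_\sigma|+|\dot\xi_\sigma|\lesssim h^s,\qquad|\nabla\xi_\sigma|+|\nabla\dot\xi_\sigma|\lesssim h^{s-1},\qquad\|\xi_\sigma(t,\cdot)\|_{C^s}\lesssim1.$$

For small $h$, Proposition C.1 gives a Clayton model with observed law $\mathbb P_\sigma$, and (A1) holds for large $M$.

Since $s>1$, the quantities $\alpha$, $\nabla Z$ and $P_T$ converge to those of the reference model as $h\to0$, uniformly on $\mathcal D$ and in $\sigma$. Thus (A3) and (A4) persist after enlarging $M$. For (A4), transport $(e,W)$ by a rotation close to the identity that maps one survival subspace onto the other. All these laws therefore belong to $\mathcal P\cap\mathcal P_{\rm lin}$.

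*Indistinguishability.* Let the signs be independent and uniform. Then $E\xi_\sigma=0$ and $E\xi_\sigma^2=v$, so

$$EZ_\sigma=Z_0,\qquad EQ_\sigma=\kappa_\delta(1+v)Z_0^2=Q_0.$$

The two conditional subdensities of $(\widetilde T,\Delta)$ are $Q$ and $-\dot Z-Q$, which are linear in $(Z,Q)$. Hence $g_\sigma=d\mathbb P_\sigma/d\mathbb P_0-1$ has mean zero over $\sigma$ at every sample point. The bounds above and the bounds on the reference hazards also give $|g_\sigma|\lesssim h^s$.

Let $\sigma'$ be an independent copy of $\sigma$, and put

$$Y_j=\int_{\{X\in h(j+[0,1)^p)\}}g_\sigma\, g_{\sigma'}\,d\mathbb P_0.$$

At most a constant times $h^{-p}$ of these variables are nonzero. They satisfy $EY_j=0$ and $|Y_j|\lesssim h^{p+2s}$. Each $Y_j$ depends only on the signs indexed by $j+\{0,1\}^p$. The $Y_j$ are therefore independent within each of the $2^p$ parity classes of $j$.

Apply Hölder's inequality across the classes and Hoeffding's lemma within each class. For a constant $c_1$,

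$$1+\chi^2\big(E\mathbb P_\sigma^n,\ \mathbb P_0^n\big)=E\Big(1+\sum_jY_j\Big)^n\le E\exp\Big(n\sum_jY_j\Big)\le\exp(c_1n^2h^{p+4s}).$$

Take $h$ to be a small constant times $n^{-2/(4s+p)}$. The chi-square divergence is then at most 1, so the total variation distance is at most $1/2$. All the alternatives share the projection $P_{u_\delta}$. Le Cam's two-point inequality bounds the minimax risk below by a constant times

$$\delta=h^{2s}\asymp n^{-4s/(4s+p)}.$$

*The parametric bound.* Compare $\mathbb P_0$ with the Clayton model given by $Z=Z_0$ and $Q=\kappa_\delta Z_0^2$. For small $\delta$ it belongs to the same classes, and its likelihood ratio is $1+O(\delta)$ uniformly. Take $\delta$ to be a small constant times $n^{-1/2}$. The chi-square divergence of the $n$-fold products is then at most 1, which gives the lower bound $n^{-1/2}$.

The larger of the two lower bounds is $\rho_n$. $\square$
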